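# Optimal Regret for Multi-Agent Bandits with Malicious Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ honest agents play the same $K$-armed bandit and occasionally exchange arm recommendations, while $m$ malicious agents recommend whatever they like. For arm gap $\Delta$, the best known per-agent regret is $O((K/n+m)\log(T)/\Delta)$, and the term $m$ was suspected to be necessary. We reduce this bound to $O(((K+m)/n)\log(T)/\Delta)$ and determine the optimal coefficient of $\log T$ exactly, for every Bernoulli instance and all $n$ and $m$. Agents need a lower bound on $n$, but no honest majority. Our lower bound allows unlimited communication, whereas our algorithm exchanges only logarithmically many arm indices. It treats recommendations as votes that buy exploration at a controlled rate. A variant has additive terms that scale as $1/\Delta$ up to logarithms, and hence $\tilde O(\sqrt{KT})$ worst-case regret.

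## 1 Introduction

Agents who face the same multi-armed bandit (MAB) can share the cost of exploring it. Two applications from [13] illustrate why they may have to do so with little communication and little trust.

1. Servers that choose advertisements can tell each other which ones perform well. Bandwidth is scarce, and a faulty server may report nonsense.
2. Diners can learn about restaurants from reviews. Each reads only a few, and some are spam.

Vial, Shakkottai and Srikant [13] modeled such systems with $n$ *honest* and $m$ *malicious* agents. In their algorithm, each honest agent permanently explores a *sticky set* of about $K/n$ arms, tries the arms recommended to it, and blocks the sources of poor recommendations. Its regret is $O(\min\{K/n+m,K\}\log(T)/\Delta)$.

In this bound, each malicious agent costs every honest agent as much as a whole additional arm, so nothing is gained once $m\ge K$. The authors suspected that linear dependence on $m$ cannot be avoided [13, Remark 7]. We show that, given a lower bound on $n$ (which is also needed to size the sticky sets), it takes a large coalition to impose the cost of one arm.

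### 1.1 Our contributions

Let $a_k$ be the Lai–Robbins cost of suboptimal arm $k$, so that a lone agent's optimal regret is asymptotically $\sum_{k\ge2}a_k\log T$. Suppose the agents know that $n\ge h$.

**Lower bound:** No consistent algorithm can guarantee each honest agent a coefficient of $\log T$ smaller than

$$
\Gamma_h=\max\Big\{\sum_{k=2}^K\frac{a_k}{\max\{h-c_k,1\}}\ :\ c_k\in\mathbb Z_{\ge0},\ \sum_{k=2}^Kc_k\le m\Big\}, \tag{1}
$$

even with unlimited communication (Theorem 1).

**Upper bound:** Our algorithm attains $\Gamma_h$ at every honest agent, against every malicious strategy, in the communication model of [13] (Theorem 2 and Corollary 1). For equal gaps, $\Gamma_n\le (K+m)/(2n\Delta)$. For instance, when $n=m=K$, the leading term falls from order $K\log(T)/\Delta$ to $\log(T)/\Delta$.

**Sticky sets and graphs:** If agents know nothing about $n$ and are only promised that some honest sticky set contains the best arm, we again find the exact coefficient. In that model, the suspicion of [13] is correct. On general graphs, we divide the malicious term in the bound of [14] by the edge connectivity of the honest subgraph.

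**Dependence on the gap:** The additive term in [13] scales as a power of $1/\Delta$ larger than two, and reducing this power to one was left open [13, Remark 11]. We do so up to logarithms, using a variant whose leading coefficient differs from (1) in at most one summand (Remark 5).

### 1.2 Related work

Gossip of arm indices was developed for $m=0$ in [12, 2], from which we take the idea of recommending the most played arm. Also for $m=0$, Newton, Ganesh and Reeve [10] obtained the optimal total regret asymptotically, and [1] obtained worst-case bounds. For $m>0$, the closest works are [13] and its sequel [14]. The latter proves $O((K/n+m_i)\log(T)/\Delta)$ regret when the honest subgraph is connected, where $m_i$ counts the malicious neighbors of agent $i$.

Other papers let agents exchange reward estimates and rely on an honest majority. We state their results for the complete graph. Zhu et al. [15] improve on a lone agent by a constant factor. Hu, Wang and Chen [6] obtain a leading term of order $\sum_k\log^2(T)/((n-m)\Delta_k)$ and ask for the correct rate. Corollary 1 removes a factor $\log T$ from this bound and replaces $n-m$ by $n$ for all arms but one. Mitra et al. [9] prove minimax bounds for linear bandits with a central server; we do not improve on those.

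Our index is a version of KL-UCB [3], and the single-agent parts of our analysis adapt [8, Chapter 10]. The lower bound combines the change of measure of Lai and Robbins [7] with attackers who simulate a false environment, a device familiar from Byzantine hypothesis testing [11]. The new ingredients are the vote-dependent exploration rates, the potential argument showing that they suffice, and the use of several coalitions at once in the lower bound.

### 1.3 Organization

Section 2 gives the model and Section 3 a general algorithm. Sections 4 and 5 contain the lower and upper bounds, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

There are $K\ge2$ Bernoulli arms with means $1>\mu_1>\mu_2\ge\dots\ge\mu_K>0$ and gaps $\Delta_k=\mu_1-\mu_k$. There are $N=n+m$ agents, of whom $[n]=\{1,\dots,n\}$ are honest. These labelings are for the analysis only. Agents know $K$ and $N$, but not the horizon $T$. They are connected by the complete graph unless stated otherwise, and $m_i$ is the number of malicious neighbors of $i$.

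In each time slot, every honest agent pulls one arm. The $s$-th pull of arm $k$ by agent $i$ yields $X_{k,s}^{(i)}\sim\text{Bernoulli}(\mu_k)$, and these variables are independent. Let $\hat\mu_{k,s}^{(i)}$ be the mean of the first $s$ of them, and let $T_k^{(i)}(t)$ count the pulls through slot $t$. The regret is $R_T^{(i)}=\sum_k\Delta_kT_k^{(i)}(T)$.

Communication is as in [13]. For a given $\beta>1$, at each *epoch* $A_j=\lceil j^\beta\rceil$ an agent may ask one neighbor for one arm index. The agent chooses the neighbor, which in the interface of [13] amounts to blocking all the others. Malicious answers are arbitrary random variables and may depend on all rewards, past and future.

We consider two kinds of side information.

- **Assumption H.** The agents are given an integer $h$ with $1\le h\le n$.
- **Assumption S.** Each agent $i$ is privately given a set $\hat S^{(i)}$ of $S\ge1$ arms, and the best arm lies in the set of some honest agent.

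Theorem 2 of [13] is stated under Assumption S. That assumption is arranged there, with high probability, by drawing random sets whose size is computed from Assumption H [13, Remarks 3 and 7].

Let $\mathrm{kl}(x,y)$ be the Bernoulli relative entropy and $\mathrm{kl}^+(x,y)=\mathrm{kl}(x,y)1(x<y)$. We use three standard facts.

- *Pinsker:* $\mathrm{kl}(x,y)\ge2(x-y)^2$.
- *Chernoff–Hoeffding* [5]: for $x>0$, we have $\mathbb P(s\,\mathrm{kl}^+(\hat\mu^{(i)}_{k,s},\mu_k)>x)\le e^{-x}$ and $\mathbb P(\hat\mu^{(i)}_{k,s}>\mu_k+x)\le e^{-2sx^2}$.
- *Harris* [4]: a nondecreasing and a nonincreasing function of finitely many independent bits have nonpositive covariance.

Finally, set $a_k=\Delta_k/\mathrm{kl}(\mu_k,\mu_1)\le1/(2\Delta_k)$ for $2\le k\le K$, and $a_k=0$ for $k>K$. Convexity of $\mathrm{kl}(\cdot,\mu_1)$ gives $a_2\ge a_3\ge\cdots$.

## 3 General algorithm

Agent $i$ is given nondecreasing *weight functions* $w_k^{(i)}:\mathbb Z_{\ge0}\to[0,1]$, one per arm, which we specify in Section 5.

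**Initialization:** Define

$$
t_0=(2\beta N^2)^\beta,\qquad t_r=t_0e^{r/N},\qquad D=20K^3t_0,\qquad \ell(z,s)=z+2\log\big(D(1+z)s\big).
$$

Round $0$ consists of the slots in $[1,t_0]$, and round $r\ge1$ of those in $(t_{r-1},t_r]$. In round $r$, agent $i$ holds a *credit* $Q_{k,r}^{(i)}$ for arm $k$. Initially, $Q_{k,0}^{(i)}=Q_{k,1}^{(i)}=0$.

**Pulling arms:** In round $r$, an arm $k$ that has been pulled $s\ge1$ times has index

$$
\max\big\{u\in[\hat\mu_{k,s}^{(i)},1]:\ s\,\mathrm{kl}(\hat\mu_{k,s}^{(i)},u)\le\ell(Q_{k,r}^{(i)},s)\big\}. \tag{2}
$$

An arm that has never been pulled has index $\infty$. Thus the credit takes the place of $\log t$ in KL-UCB.

**Arm recommendations:** In each round $r\ge1$, the agent queries every neighbor once. There are enough epochs for this. Indeed, $A_j$ lies in round $r$ whenever $t_{r-1}^{1/\beta}<j\le t_r^{1/\beta}-1$, and this interval has length at least $t_0^{1/\beta}/(\beta N)-1=2N-1$.

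> **Algorithm 1** (executed by each honest agent $i$). For rounds $r=0,1,\dots$:
>
> 1. In each slot, pull an arm of largest index.
> 2. If $r\ge1$, answer every query with $B_{r-1}^{(i)}$. Query each neighbor once, and let $c_{k,r}^{(i)}$ be the number who answer $k$.
> 3. At the end of the round, let $B_r^{(i)}$ be an arm pulled most often in this round. If $r\ge1$, set
> $$Q_{k,r+1}^{(i)}=Q_{k,r}^{(i)}+w_k^{(i)}(c_{k,r}^{(i)})/N\quad\text{for all }k.$$

At most $N\log t$ credit updates precede slot $t$. Hence **every credit in force at slot $t$ is at most $\log t$**, and each agent makes $O(N^2\log T)$ queries by time $T$.

## 4 Lower bound

In this section, agents may be randomized, may follow different rules, and may send each other arbitrary messages in every slot. Fix $K$, $N$, and either $h$ or $S$. An algorithm is *consistent* under one of our assumptions if every honest agent has expected regret $o(T^b)$ for all $b>0$ whenever that assumption holds. This is required for all means in $(0,1)^K$ with a unique maximum, all honest sets, and all malicious strategies.

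Recall $\Gamma_h$ from (1), and define

$$
\Gamma_{\rm st}^{(i)}=\max_{M\subset[K],\,|M|\le m}\ \sum_{k\in(\hat S^{(i)}\cup M)\setminus\{1\}}a_k .
$$

**Theorem 1.** *Fix the means, the honest set, and $\varepsilon\in(0,1)$.*

*(a) Under Assumption H, for any consistent algorithm there is a malicious strategy such that*

$$
\liminf_{T\to\infty}\frac1n\sum_{i=1}^n\frac{\mathbb ER_T^{(i)}}{\log T}\ge(1-\varepsilon)\Gamma_h .
$$

*(b) Under Assumption S, for any consistent algorithm and any $i\in[n]$, there is a malicious strategy such that $\liminf_{T\to\infty}\mathbb ER_T^{(i)}/\log T\ge(1-\varepsilon)\Gamma_{\rm st}^{(i)}$.*

**Remark 1.** The constant $\Gamma_1$ is that of a lone agent, so some side information is necessary for collaboration to help. For $h\ge2$, write $m=q(h-1)+p$ with integers $q\ge0$ and $0\le p<h-1$. Then

$$
\Gamma_h=\sum_{k=2}^{q+1}a_k+\frac{a_{q+2}}{h-p}+\frac1h\sum_{k\ge q+3}a_k. \tag{3}
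$$

To see this, restrict (1) to $c_k\le h-1$. The objective is convex and increasing on the resulting polytope, whose vertices are integral and have at most one coordinate outside $\{0,h-1\}$. It remains to assign the largest $c_k$ to the largest $a_k$.

Since $1/(h-c)\le(1+c)/h$ for $0\le c\le h-1$, we also have

$$
\Gamma_h\le\frac1h\Big(\sum_{k\ge2}a_k+ma_2\Big)\le\frac{K+m}{2h\Delta_2}. \tag{4}
$$

*Proof sketch.* A coalition of $c_k$ malicious agents runs the algorithm on a simulated bandit in which arm $k$ is best. Any $\max\{h-c_k,1\}$ honest agents must then allow for the possibility that they and this coalition are the only honest ones. Only their own pulls of arm $k$ can exclude it, so together they must pay the Lai–Robbins cost of that arm. Appendix C gives the proof.

## 5 Proposed algorithm and upper bound

Under Assumption H, we propose Algorithm 1 with the weights suggested by the lower bound:

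$$
w_k^{(i)}(c)=\frac1{\max\{h-c,1\}}. \tag{5}
$$

**Remark 2.** It matters that votes set the *growth rate* of the credit. If they set its level, a coalition could visit the arms in turn and force full exploration of each. Blocking in [13] also rations malicious influence over time, but it charges a full arm for a single vote.

The analysis uses one property of (5). For $V\subset[n]$, let $e_i(V)$ be the number of neighbors of $i$ in $[n]\setminus V$. Call the weights *admissible* if

$$
\sum_{i\in V}w_1^{(i)}(e_i(V))\ge1\qquad\text{for every nonempty }V\subset[n]. \tag{6}
$$

Call them *affine* if $w_k^{(i)}(c)=\min\{1,b_k^{(i)}+\lambda c\}$ for some $b_k^{(i)},\lambda\ge0$.

For $\xi\in(0,1/4]$ and $k\ge2$, let

$$
d_k=\mathrm{kl}(\mu_k+\xi\Delta_k,\ \mu_1-\xi\Delta_k)\ge\frac{\Delta_k^2}2,\qquad \Lambda_k=\log\frac{D\log(eT)}{\Delta_k},
$$

and define, with the maximum over nonnegative integers,

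$$
\Gamma^{(i)}(\xi)=\max_{c_2+\dots+c_K\le m_i}\ \sum_{k=2}^K\frac{\Delta_k\,w_k^{(i)}(c_k)}{d_k}.
$$

**Theorem 2.** *Suppose the honest agents run Algorithm 1 with admissible weights on any graph. Then for every malicious strategy, $i\in[n]$, $T\in\mathbb N$ and $\xi\in(0,1/4]$,*

$$
\mathbb ER_T^{(i)}\le\Gamma^{(i)}(\xi)\log T+\frac{2\Lambda_2}{\xi^3}\sum_{k=2}^K\frac1{\Delta_k}+\frac{2\Lambda_2\Delta_K}{\Delta_2^2}. \tag{7}
$$

*If the weights are also affine, the last term can be deleted, and $\mathbb ER_T^{(i)}\le259\sqrt{KT\log(DT)}$.*

**Corollary 1.** *Let $L_i=\limsup_{T\to\infty}\mathbb ER_T^{(i)}/\log T$. The following hold for every honest $i$ and every malicious strategy.*

*(a) Under Assumption H, the weights (5) give $L_i\le\Gamma_h$.*

*(b) Under Assumption S, the weights $\min\{1,1(k\in\hat S^{(i)})+c\}$ give $L_i\le\Gamma_{\rm st}^{(i)}$.*

*(c) Under Assumption H, on any graph whose honest subgraph is $\kappa$-edge-connected, the weights $\min\{1,1/h+c/\kappa\}$ give $L_i\le\frac1h\sum_{k\ge2}a_k+\frac{m_i}{\kappa}a_2$.*

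*By Theorem 1, the constants in (a) and (b) are optimal.*

*Proof.* Since $\Lambda_2=o(\log T)$, we can let $T\to\infty$ and then $\xi\to0$ in (7). So it suffices to check (6).

In (a), $e_i(V)=n-|V|\ge h-|V|$, so each summand is at least $1/|V|$. In (b), if $V=[n]$, an agent with $1\in\hat S^{(i)}$ contributes one; otherwise every agent in $V$ does. In (c), the sum is $n/h\ge1$ if $V=[n]$. Otherwise it is at least $\min\{1,\sum_{i\in V}e_i(V)/\kappa\}=1$. ∎

**Remark 3.** The coefficient in [13, Theorem 2] exceeds $8\sum_{k=2}^{\min\{K,S+m+1\}}1/\Delta_k$. Thus (b) improves it at least sixteenfold under the same assumption, while (a) improves its order by (4). In finite time, if all gaps equal $\Delta$, then (7) and $\log\log(eT)\le\log h+\log(eT)/h$ show that the weights (5) give

$$
\mathbb ER_T^{(i)}=O\Big(\min\Big\{\frac{K+m}h,K\Big\}\frac{\log T}\Delta+\frac K\Delta\log\frac{NK}\Delta\Big),
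$$

with a constant depending only on $\beta$. Moreover, (a) avoids the event that random sticky sets miss the best arm.

**Remark 4.** If $h=n>m$, then (3) reads

$$
\Gamma_n=\frac{a_2}{n-m}+\frac1n\sum_{k\ge3}a_k.
$$

So the worst that a malicious minority can do is raise the cost of one arm. A lower bound of order $\log(T)/(n-m)$ is stated in [15, Theorem 1], and [6] quotes it with a factor $\sum_k1/\Delta_k$. Taking $K=n=m+1$ and equal gaps shows that this summed form cannot hold with a universal constant.

**Remark 5.** The affine weights $\min\{1,(1+c)/h\}$ dominate (5), so they are admissible. Their leading coefficient is (3) with $1/(h-p)$ replaced by $(1+p)/h$. It satisfies the bound (4), and it is optimal when $p=0$. These weights, like those in (b) and (c), have no $\Delta^{-2}$ term and enjoy the worst-case bound of Theorem 2.

*Proof sketch for Theorem 2.* The proof is in Appendices A and B. Each honest agent needs some random amount of credit before its index for the best arm stays above $\mu_1$.

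**Early regime:** Suppose $v$ agents still lack this credit. The other honest agents soon vote for the best arm, so under (5) each of the $v$ gains credit at rate at least $1/v$ per unit of $\log t$. Their combined deficit therefore falls at rate at least one, whatever $v$ is. If the initial deficit is $W$, the regime ends by a time proportional to $e^W$, which has finite mean.

**Late regime:** Afterward, only malicious agents vote for suboptimal arms. In every round, the credits of these arms grow according to one feasible point of (1). Summing over rounds gives $\Gamma_h\log T$.

## 6 Conclusion

We determined the optimal logarithmic regret on the complete graph for any numbers of honest and malicious agents, and showed that occasional arm recommendations suffice to attain it. We do not know whether the term $\Delta_K/\Delta_2^2$ can be removed while keeping the exact constant for every $m$. We also do not claim that the bound for general graphs or the worst-case bound is optimal.

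## A Proof of Theorem 2

We use throughout that $t_0\ge2N^2$, $D\ge160KN^2$, and $4<\Lambda_k\le\Lambda_2$. For $i\in[n]$ and $k\in[K]$, define

$$
Z_k^{(i)}=\inf\big\{z\ge0:\ s\,\mathrm{kl}^+(\hat\mu_{k,s}^{(i)},\mu_k)\le\ell(z,s)\ \ \forall s\ge1\big\},\qquad W=\sum_{i=1}^n\sum_{k=1}^KZ_k^{(i)}.
$$

These variables depend on the rewards alone. Since $\ell$ is continuous and increasing in $z$, if $Q_{k,r}^{(i)}\ge Z_k^{(i)}$ then $i$'s index for arm $k$ is at least $\mu_k$ throughout round $r$.

For $\epsilon\in(0,1)$, let $G_\epsilon=\{1,\dots,k\}$, where $k$ is the first index with $\mu_k-\mu_{k+1}>\epsilon$. If there is none, let $G_\epsilon=[K]$. Every arm in $G_\epsilon$ has gap at most $K\epsilon$, and its mean exceeds that of every arm outside $G_\epsilon$ by more than $\epsilon$. If $\epsilon<\Delta_2$, then $G_\epsilon=\{1\}$.

Call $i$ *informed* in round $r$ if $Q_{k,r}^{(i)}\ge Z_k^{(i)}$ for some $k\in G_\epsilon$. Credits never decrease, so an informed agent stays informed. Let $\tau_\epsilon$ be the number of slots in which some honest agent is uninformed.

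The following lemmas are proved in Appendix B.

**Lemma 1 (Early).** *Suppose the weights are admissible, and either $\epsilon<\Delta_2$ or the weights are affine. Then*

$$
\mathbb E\tau_\epsilon\le\frac{\log(D/\epsilon)}{(K\epsilon)^2}.
$$

*Moreover, there is a random round $\rho$ with $\mathbb E\rho/N\le\log(D^2/\epsilon^3)+4$ such that $B_r^{(i)}\in G_\epsilon$ for all $i\in[n]$ and $r\ge\rho$.*

Now fix $i$, $T$ and $\xi$. Let $Q_k$ be $i$'s credit for arm $k$ in slot $T$. For $k\ge2$, let $Y_k$ count the slots $t\le T$ in which $i$ pulls $k$ while its index is at least $\mu_1-\xi\Delta_k$.

**Lemma 2 (Late, pulls).** *For $k\ge2$,*

$$
\mathbb EY_k\le1+\frac1{2\xi^2\Delta_k^2}+\frac{\mathbb EQ_k+10\Lambda_k}{d_k}.
$$

**Lemma 3 (Late, credits).** *For admissible weights,*

$$
\sum_{k\ge2}\frac{\Delta_k\mathbb EQ_k}{d_k}\le\Gamma^{(i)}(\xi)\log T+4\Lambda_2\sum_{k\ge2}\frac{\Delta_k}{d_k}.
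$$

We have $\Delta_k/d_k\le2/\Delta_k$ and $1+1/(2\xi^2)+28\Lambda_2\le\Lambda_2/\xi^3$. Hence Lemmas 2 and 3 give

$$
\sum_{k\ge2}\Delta_k\mathbb EY_k\le\Gamma^{(i)}(\xi)\log T+\frac{\Lambda_2}{\xi^3}\sum_{k\ge2}\frac1{\Delta_k}. \tag{8}
$$

For general admissible weights, take $\epsilon=\Delta_2/2$. An informed agent then pulls only arms of index at least $\mu_1$, so

$$
R_T^{(i)}\le\Delta_K\tau_\epsilon+\sum_{k\ge2}\Delta_kY_k.
$$

Lemma 1 gives $\mathbb E\tau_\epsilon\le2\Lambda_2/\Delta_2^2$, and (7) follows from (8).

For affine weights, treat arm $k$ with $\epsilon_k=\xi\Delta_k/K$. An agent informed at this scale pulls only arms of index at least $\mu_1-\xi\Delta_k$, so $T_k^{(i)}(T)\le\tau_{\epsilon_k}+Y_k$. By Lemma 1,

$$
\Delta_k\mathbb E\tau_{\epsilon_k}\le\frac{\log(DK/(\xi\Delta_k))}{\xi^2\Delta_k}\le\frac{2\Lambda_k+1/\xi}{\xi^2\Delta_k}\le\frac{\Lambda_k}{\xi^3\Delta_k}. \tag{9}
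$$

Summing over $k$ and adding (8) proves (7) without its last term.

Finally, take $\xi=1/4$. Lemma 2, (9) and $Q_k\le\log T$ give

$$
\Delta_k\mathbb ET_k^{(i)}(T)\le\frac{2\log T+128\Lambda_k}{\Delta_k}.
$$

Let $\delta=\sqrt{K\log(DT)/T}$. If $\Delta_k>\delta$, then $\Lambda_k\le2\log(DT)$, so arm $k$ contributes at most $258\log(DT)/\delta$. The other arms contribute at most $\delta T$ in total. This proves the worst-case bound. ∎

## B Proofs of lemmas for Theorem 2

### B.1 Late pulls (proof of Lemma 2)

Consider a pull counted by $Y_k$, and let $s$ be the number of earlier pulls of $k$. Distinct pulls have distinct $s$. At most one has $s=0$. The expected number of $s\ge1$ with $\hat\mu_{k,s}^{(i)}>\mu_k+\xi\Delta_k$ is at most

$$
\sum_{s\ge1}e^{-2s\xi^2\Delta_k^2}\le\frac1{2\xi^2\Delta_k^2}.
$$

For every other counted pull, (2) and the monotonicity of $\mathrm{kl}$ give $sd_k\le\ell(Q_k,s)$. Using $Q_k\le\log T$ and $\log s\le\sqrt s$, we first obtain the crude bound

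$$
s\Delta_k^2/2\le3\log T+2\log D+2\sqrt s\le3D\log(eT)\sqrt s.
$$

Hence $\sqrt s\le6D\log(eT)/\Delta_k^2\le e^{2\Lambda_k}$, so $2\log s\le8\Lambda_k$. Also $2\log(D(1+Q_k))\le2\Lambda_k$. Substituting both into $sd_k\le\ell(Q_k,s)$ gives $s\le(Q_k+10\Lambda_k)/d_k$. Adding the three counts proves the lemma. ∎

### B.2 Late credits (proof of Lemma 3)

Apply Lemma 1 with $\epsilon=\Delta_2/2$. Then

$$
\mathbb E\rho/N\le\log(8D^2/\Delta_2^3)+4\le4\Lambda_2 .
$$

The updates ending rounds $1,\dots,\rho$ add at most $\rho/N$ to each credit. In each round $r>\rho$, all honest neighbors answer $1$, so $\sum_{k\ge2}c_{k,r}^{(i)}\le m_i$. The update ending such a round therefore adds at most $\Gamma^{(i)}(\xi)/N$ to $\sum_{k\ge2}\Delta_kQ_k/d_k$. At most $N\log T$ updates precede slot $T$, which proves the lemma. ∎

### B.3 Early regret (proof of Lemma 1)

Write $G=G_\epsilon$. Let $J$ count the triples $(i,k,s)\in[n]\times[K]\times\mathbb N$ with $\hat\mu_{k,s}^{(i)}>\mu_k+\epsilon/2$. By Hoeffding's inequality, $\mathbb EJ\le2NK/\epsilon^2$. Put

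$$
x=\frac{24NK}{\epsilon^2},\qquad \theta=t_0+4NKJ+2x\log(2xD).
$$

Since $2xD\le(D/\epsilon)^2$,

$$
\mathbb E\theta\le t_0+\frac{8N^2K^2+96NK\log(D/\epsilon)}{\epsilon^2}\le\frac{30K^2t_0\log(D/\epsilon)}{\epsilon^2}\le\frac{D^2}{\epsilon^3}. \tag{10}
$$

Let $r_0$ be the first round with $t_{r_0}\ge\theta$. Then $r_0\ge1$ and $t_{r_0-1}<\theta$.

We prove three claims. The first controls the total deficit $W$.

**Claim 1.** $\mathbb E[e^W1(W>0)]\le5NK/D^2$.

*Proof.* Write $Z=Z_k^{(i)}$. The Chernoff bound and a union bound give, for $z\ge0$,

$$
\mathbb P(Z>z)\le\sum_{s\ge1}e^{-\ell(z,s)}\le\frac{2e^{-z}}{D^2(1+z)^2}.
$$

Thus both $\mathbb P(Z>0)$ and $\int_0^\infty e^z\mathbb P(Z>z)\,dz$ are at most $2/D^2$. It follows that $\mathbb Ee^Z\le1+2/D^2$ and $\mathbb E[e^Z1(Z>0)]\le4/D^2$.

The variables $Z_k^{(i)}$ are independent, and $1(W>0)\le\sum_{i,k}1(Z_k^{(i)}>0)$. Hence

$$
\mathbb E[e^W1(W>0)]\le\frac{4NK}{D^2}e^{2NK/D^2}\le\frac{5NK}{D^2}.\qquad∎
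$$

In particular, $W$ and $\theta$ are almost surely finite. The next two claims hold on every outcome where they are finite, whatever the malicious agents do.

**Claim 2.** *If $i$ is informed in round $r\ge r_0$, then $B_r^{(i)}\in G$.*

*Proof.* Throughout round $r$, some arm of $G$ has index at least its mean. So an arm $k\notin G$ is pulled only when its index exceeds $\mu_k+\epsilon$.

Let $s$ be the number of earlier pulls of $k$. Apart from at most $1+J$ values of $s$, we have $s\ge1$ and $\hat\mu_{k,s}^{(i)}\le\mu_k+\epsilon/2$. Pinsker's inequality and (2) then give

$$
s\epsilon^2/2\le\ell(\log t_r,t_r)\le5\log(Dt_r).
$$

Hence $k$ is pulled at most $1+J+10\log(Dt_r)/\epsilon^2$ times in round $r$.

The round has more than $t_r(1-e^{-1/N})-1\ge t_r/(2N)-1$ slots. So $B_r^{(i)}$ is pulled more than $t_r/(2NK)-1$ times. Since $t_r\ge\theta$, we have $t_r/2\ge2NKJ+x\log(2xD)$. Adding the elementary bound $t_r/2\ge x\log(t_r/(2x))$ yields $t_r\ge2NKJ+x\log(Dt_r)$. Therefore

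$$
\frac{t_r}{2NK}-1\ge J+\frac{12\log(Dt_r)}{\epsilon^2}-1\ge1+J+\frac{10\log(Dt_r)}{\epsilon^2},
$$

and so $B_r^{(i)}\ne k$. ∎

Let $V_r$ be the set of honest agents who are uninformed in round $r$, and let $\rho=\inf\{r\ge r_0:V_r=\emptyset\}$.

**Claim 3.** $\rho-r_0\le NW+2n$.

*Proof.* The sets $V_r$ are nonincreasing and change at most $n$ times. So at most $2n$ rounds $r$ have $V_r\ne V_{r+2}$.

Consider the potential

$$
\Phi_r=\sum_{i=1}^n\sum_{k\in G}\min\{Q_{k,r}^{(i)},Z_k^{(i)}\}\in[0,W],
$$

each of whose summands is nondecreasing in $r$. It suffices to show that $\Phi_{r+2}-\Phi_{r+1}\ge1/N$ whenever $r\ge r_0$ and $V_r=V_{r+2}=V\ne\emptyset$, since there can then be at most $NW$ such rounds.

Fix such an $r$ and $i\in V$. By Claim 2, every honest agent outside $V$ answers with an arm of $G$ during round $r+1$. Writing $c_k=c_{k,r+1}^{(i)}$, we get $\sum_{k\in G}c_k\ge e_i(V)$. Consequently,

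$$
\sum_{k\in G}w_k^{(i)}(c_k)\ge w_1^{(i)}(e_i(V)). \tag{11}
$$

Indeed, if $G=\{1\}$, this is monotonicity. If the weights are affine, the left side is at least $\min\{1,b_1^{(i)}+\lambda\sum_{k\in G}c_k\}$, which again gives (11).

Since $i\in V_{r+2}$, we have $Q_{k,r+2}^{(i)}<Z_k^{(i)}$ for every $k\in G$. So all the credit that $i$ adds to these arms at the end of round $r+1$ counts toward the potential. By (11) and (6),

$$
\Phi_{r+2}-\Phi_{r+1}\ge\frac1N\sum_{i\in V}w_1^{(i)}(e_i(V))\ge\frac1N.\qquad∎
$$

We now finish the proof of Lemma 1. Claim 2 gives $B_r^{(i)}\in G$ for all $i\in[n]$ and $r\ge\rho$. Claim 3 gives

$$
t_{\rho-1}=t_{r_0-1}e^{(\rho-r_0)/N}\le\theta e^{W+2}. \tag{12}
$$

Hence $\rho/N\le\log\theta+W+3$. Claim 1 implies $\mathbb EW\le1$, so Jensen's inequality and (10) give the stated bound on $\mathbb E\rho$.

Next, $\tau_\epsilon\le t_{\rho-1}$. If $W=0$, every agent is informed from the start and $\tau_\epsilon=0$. Thus (12) yields

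$$
\tau_\epsilon\le e^2\theta F,\qquad\text{where }F=e^W1(W>0).
$$

The variable $F$ is nonincreasing in every reward, because $\mathrm{kl}^+(\cdot,\mu_k)$ is nonincreasing. Each indicator counted by $J$ is a nondecreasing function of finitely many rewards. Apply Harris's inequality to that indicator and the conditional mean of $F$ given those rewards. Summing over the indicators gives $\mathbb E[JF]\le\mathbb EJ\,\mathbb EF$, and therefore $\mathbb E[\theta F]\le\mathbb E\theta\,\mathbb EF$.

By (10), Claim 1, $N\le t_0/2$ and $D=20K^3t_0$, we conclude that

$$
\mathbb E\tau_\epsilon\le\frac{150e^2K^3Nt_0}{D^2}\cdot\frac{\log(D/\epsilon)}{\epsilon^2}\le\frac{3e^2}{16K^3}\cdot\frac{\log(D/\epsilon)}{\epsilon^2}\le\frac{\log(D/\epsilon)}{(K\epsilon)^2}.\qquad∎
$$

## C Proof of Theorem 1

Choose $u\in(\mu_1,1)$ such that $\Delta_k/\mathrm{kl}(\mu_k,u)\ge(1-\varepsilon)a_k$ for all $k\ge2$. Let $\mu^k$ be the mean vector $\mu$ with its $k$-th entry replaced by $u$. Its unique best arm is $k$.

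Let $C_2,\dots,C_K$ be disjoint, possibly empty sets of malicious agents. In our strategy, every malicious agent runs the prescribed algorithm on rewards that it simulates independently. Members of $C_k$ use means $\mu^k$, and any remaining malicious agents use $\mu$. Let $\mathbb P$ denote the resulting law.

**Lemma 4.** *Let $k\ge2$, and let $V\subset[n]$ be nonempty. Suppose the assumption under which the algorithm is consistent holds for honest set $V\cup C_k$ and means $\mu^k$. Then*

$$
\liminf_{T\to\infty}\frac{\sum_{i\in V}\mathbb ET_k^{(i)}(T)}{\log T}\ge\frac1{\mathrm{kl}(\mu_k,u)}.
$$

*Proof.* Let $\mathbb P'$ be the law obtained by giving the agents of $V$ means $\mu^k$ and changing nothing else. This is a legitimate execution with true means $\mu^k$ and honest set $V\cup C_k$, in which all other agents are malicious and simulate their rewards.

Fix $i_0\in V$ and let $E=\{T_k^{(i_0)}(T)\le T/2\}$. Agent $i_0$ is honest in both executions. Consistency and Markov's inequality give $\mathbb P(E)\to1$ and $\mathbb P'(E)=o(T^{b-1})$ for every $b>0$.

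Under both laws, all $N$ agents follow the same rules with the same inputs. Only the rewards of arm $k$ at agents in $V$ have different distributions. Apply the chain rule for relative entropy to the joint history of all agents through slot $T$, and then apply data processing to $E$. This gives

$$
\mathrm{kl}(\mu_k,u)\sum_{i\in V}\mathbb ET_k^{(i)}(T)\ge\mathrm{kl}(\mathbb P(E),\mathbb P'(E))\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2.
$$

Divide by $\log T$, let $T\to\infty$, and then let $b\to0$. ∎

For part (a), take $|C_k|=c_k$, where $(c_k)$ attains the maximum in (1). Set $v_k=\max\{h-c_k,1\}\le n$. Every $V\subset[n]$ of size $v_k$ has $|V\cup C_k|\ge h$, so Lemma 4 applies to it. Each honest agent belongs to a fraction $v_k/n$ of these sets, and averaging over them gives

$$
\liminf_{T\to\infty}\frac1n\sum_{i=1}^n\frac{\mathbb ET_k^{(i)}(T)}{\log T}\ge\frac1{v_k\,\mathrm{kl}(\mu_k,u)}.
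$$

The strategy is the same for every $k$. Multiplying by $\Delta_k$ and summing proves (a).

For part (b), let $M\subset\{2,\dots,K\}$ attain $\Gamma_{\rm st}^{(i)}$. For $k\in M$, let $C_k$ be a single malicious agent, who runs the algorithm with an invented sticky set containing $k$. Let the other $C_k$ be empty, and give any remaining malicious agents arbitrary sticky sets.

For each $k\in(\hat S^{(i)}\cup M)\setminus\{1\}$, some agent in $\{i\}\cup C_k$ has $k$ in its sticky set. So Lemma 4 applies with $V=\{i\}$. Multiplying by $\Delta_k$ and summing over these arms proves (b). ∎
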